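# The $O(n^{0.5}L)$ iteration bound for tracing the path of centers is tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Mizuno and Yoshise solve a positive semi-definite linear complementarity problem of dimension $n$ in $O(n^{0.5}L)$ iterations, where $L$ is the total size of the data. We show that the whole product $n^{0.5}L$ is needed to trace the path of centers. For all large $n$ and all $L$ between a constant multiple of $n$ and $2^{n/20}$, we construct a problem of size $L$, arising from a linear program, on which every polygonal trajectory that keeps the products $x_iy_i$ within a prescribed constant factor of one another needs $\Omega(n^{0.5}L)$ segments to reduce the gap from $n^3$ to $2^{-L}$. The bound also holds for the artificial problem from which their algorithm starts. For $L\ge n\log n$, a second construction gives the same bound, up to a factor $(\log L)^{0.5}$, simultaneously for all weighted paths whose weights are fixed and have ratios at most $L^{L/n}$.

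*Key words:* Linear complementarity problem, path of centers, iteration lower bound, input size, weighted path.

## 1. Introduction

Let $M$ be an $n\times n$ positive semi-definite integer matrix and $q$ an integer vector. The linear complementarity problem (LCP) asks for a point of
$$S=\{(x,y)\ge 0: y=Mx+q\}$$
at which the gap $x^{\mathrm T}y$ vanishes. We write $S_{\rm int}$ for the set of positive points of $S$, $e$ for a vector of ones, and $\log$ for the logarithm to base 2. As in [6], the size of the LCP is
$$L=\lfloor \bar L\rfloor+1,\qquad \bar L=\sum_{i,j}\log(|a_{ij}|+1)+\log n^2, \tag{1.1}$$
where $a_{ij}$ runs over the entries of $[M\ \ q]$.

A center is a point of $S_{\rm int}$ whose products $x_iy_i$ are all equal. Kojima, Mizuno and Yoshise [6] follow the path of centers and reduce the gap from $2^{O(L)}$ to $2^{-2L}$ in $O(n^{0.5}L)$ Newton steps. Recent work on wider matrix classes retains this count in the positive semi-definite case [8]. For steps of bounded length in the local norm, the count is forced by the step restriction itself [12]. We ask whether longer steps, better directions or curved arcs can lower it.

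The earlier lower bounds known to us that allow long steps fall into three groups.

1. Todd and Ye [13] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor.
2. Deza, Nematollahi and Terlaky [5] bent the path by repeating constraints of a Klee–Minty cube. A refinement [11] gives $\Omega((n/\log n)^{0.5})$ turns. Mut and Terlaky [10] used such cubes to show that the exponent $0.5$ cannot be lowered for a predictor–corrector method, when its iterations are measured against the logarithm of the gap reduction. The number of turns in these examples is at most of order $n^{0.5}$, whereas $L\ge n$.
3. Allamigeon, Benchimol, Gaubert and Joswig [1], and later Allamigeon, Gaubert and Vandame [3], obtained bounds exponential in the dimension. On their examples $L$ is itself larger than the bound.

Thus each factor of $n^{0.5}L$ has been approached separately, but none of these results excludes a bound of $O(L)$ iterations. We prove that the product is attained, with no logarithmic loss. In particular, a problem of size $O(n)$ can require $\Omega(n^{1.5})$ iterations.

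To describe trajectories we use the neighborhoods
$$N(\theta)=\{(x,y)\in S_{\rm int}: \max_i x_iy_i\le\theta\min_i x_iy_i\},\qquad \theta\ge1. \tag{1.2}$$
For $\alpha<1$, the $\alpha$-center neighborhood of [6] lies in $N((1+\alpha)/(1-\alpha))$. A *descent* is a continuous curve in $S_{\rm int}$ that begins with gap at least $n^3$ and ends with gap at most $2^{-L}$. The gap need not decrease monotonically along it.

Two ideas are borrowed. Pushing the path with many equivalent constraints comes from [5]. Doubling the number of sides of a polygon by a rotation and a reflection comes from Ben-Tal and Nemirovski [4]. We use hyperbolic rotations, which spread the turns over $\Omega(L)$ orders of magnitude at a total cost of $O(L)$ bits. We also analyze each reflection using only three complementary products, so that errors do not accumulate over the reflections.

Section 2 states the results, and Section 3 studies the system of inequalities on which they rest. Sections 4, 5 and 6 treat the path of centers, the artificial problem and weighted paths, respectively. Appendix A gives a matching upper bound.

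## 2. The $\Omega(n^{0.5}L)$ bound

Our examples are linear programs
$$\text{minimize } c^{\mathrm T}z\quad\text{subject to}\quad Gz\ge h,\ z\ge0,$$
written as LCPs with a skew-symmetric matrix:
$$M=\begin{bmatrix}0&-G^{\mathrm T}\\ G&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-h\end{bmatrix}. \tag{2.1}$$
A complementary pair consists of a variable and its reduced cost, or of the multiplier and the slack of a constraint. The gap is the duality gap. Scaling a constraint or a variable by a positive number changes none of the products.

Below, $C$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A function *changes sign $m$ times* along a curve if it takes nonzero values of alternating signs at $m+1$ successive points.

**Theorem 1.** *Let $\theta\ge1$, and let $n$ and $L$ be integers with $n\ge C\theta$ and $Cn\le L\le2^{n/20}$. There are an LCP of the form* (2.1), *of dimension $n$ and size $L$, with $S_{\rm int}\neq\emptyset$, and a linear function of $x$ that changes sign $\Omega((n/\theta)^{0.5}L)$ times along every descent in $N(\theta)$.*

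*Consequently, a descent in $N(\theta)$ made of polynomial arcs of degree at most $p$ has $\Omega((n/\theta)^{0.5}L/p)$ arcs.*

For line segments and $\theta\ge2$, the bound has the right order in all three of $n$, $L$ and $\theta$ (Appendix A). Some exponential limit on $L$ is unavoidable for linear programs, because the path-following method of [2] takes $2^{O(n)}$ iterations whatever the data.

The algorithm of [6] is applied to an artificial problem LCP′, with one additional pair $(x_0,y_0)$ and the equations
$$y=Mx+q+x_0e,\qquad y_0=q_0-e^{\mathrm T}x,\qquad q_0=2^{\bar L}(n+1)/n^2. \tag{2.2}$$
We define neighborhoods and descents for LCP′ using all $n+1$ products, with the same thresholds $n^3$ and $2^{-L}$. In the range of Theorem 1, any interior curve from the initial point of [6, Section 6] to a point meeting its stopping rule is a descent.

**Theorem 2.** *The LCP in Theorem 1 can be chosen so that both conclusions also hold for* LCP′.

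For $w>0$, let $N_w(\theta)$ be the set of points of $S_{\rm int}$ satisfying
$$\mu w_i\le x_iy_i\le\theta\mu w_i\quad(i=1,\dots,n)$$
for some $\mu>0$. The example behind Theorem 1 has many interchangeable variables, and one might hope to escape the bound by giving them small weights. In the next theorem the weights may be chosen after seeing the problem.

**Theorem 3.** *Let $\theta\ge1$, and let $n\ge2$ and $L$ be integers with $L\ge n\log n$ and $n\ge C\theta\log L$. There is an LCP of the form* (2.1), *of dimension $n$ and size $L$, with $S_{\rm int}\ne\emptyset$, that has the following property. For every $w>0$ with $\max_iw_i\le L^{L/n}\min_iw_i$, every polygonal descent in $N_w(\theta)$ has*
$$\Omega\big((n/(\theta\log L))^{0.5}L\big)$$
*segments.*

Since $L^{L/n}\ge n^{\log n}$, all polynomially bounded weight ratios are covered for large $n$.

For Newton methods it suffices to constrain the iterates. By a Newton step we mean a move from $(x,y)$ to $(x,y)+\lambda(\Delta x,\Delta y)$, where $0<\lambda\le1$, $\sigma\ge0$, $\zeta$ is the average product, and
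$$y_i\Delta x_i+x_i\Delta y_i=\sigma\zeta-x_iy_i\ \text{ for all } i,\qquad \Delta y=M\Delta x. \tag{2.3}$$

**Corollary.** *Suppose that Newton steps, applied to the LCP of Theorem 2 or to its artificial problem, reduce the gap from at least $n^3$ to at most $2^{-L}$. Their number is $\Omega((n/\theta)^{0.5}L)$ in each of the following cases.*

(a) *All iterates lie in $N(\theta)$.*

(b) *For some $0<\tau\le1$, we have $\theta=7/\tau^2$, the first iterate lies in $N(2)$, all iterates are positive with $x_iy_i\ge\tau\zeta$, and every step has $1/2\le\sigma\le1$.*

**Proof.** Let $v(t)$ be the vector of products after a fraction $t$ of a step. By (2.3),
$$v(t)=(1-t)v(0)+t(1-t)\big[(1-\lambda)v(0)+\lambda\sigma\zeta e\big]+t^2v(1).$$
The condition $\max_i v_i\le\theta\min_i v_i$ defines a convex cone containing $e$. In case (a) every segment therefore lies in $N(\theta)$, and the theorems apply.

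In case (b), put $\omega=x_iy_i/\zeta$. Skew-symmetry shows that the new average is $(1-\lambda+\lambda\sigma)\zeta$. By the arithmetic–geometric mean inequality, the new value of $\omega$ is at most
$$\omega\,\frac{(1-\lambda/2+\lambda\sigma/(2\omega))^2}{1-\lambda+\lambda\sigma}.$$
If $\omega\ge2$, the numerator is at most $1-\lambda+\lambda\sigma/2+\lambda/4$, so $\omega$ does not increase. If $\tau\le\omega\le2$, the new value is at most $2\omega(1+1/(2\omega))^2\le7/\tau$. Hence all iterates lie in $N(7/\tau^2)$, and (a) applies. □

Case (a) includes Algorithm 1 of [6] with any adaptive choice of its parameter that keeps the iterates in its neighborhood. It also includes the predictor–corrector method of [9].

## 3. A chain of reflections

Fix integers $D\ge1$ and $g\ge2$. Define integers
$$m_0=D+1,\qquad m_k=\lceil m_{k-1}^2m_0/D^2\rceil\quad(k=1,\dots,g),$$
and put
$$\ell_k=\tfrac12\ln\frac{m_k}{D},\qquad \beta_k=\tanh\ell_k=\frac{m_k-D}{m_k+D},\qquad K=2^{\lceil 9\cdot2^g/D\rceil}.$$
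Rounding up multiplies a number that is at least $D$ by at most $m_0/D$. Hence
$$2\ell_{k-1}+\ell_0\le\ell_k\le2\ell_{k-1}+2\ell_0. \tag{3.1}$$
It follows that $\ell_k\le3\cdot2^k\ell_0\le1.5\cdot2^k/D$ and $\sum_k\ell_k\le2\ell_g$. Since $1-\beta_k\ge\exp(-2\ell_k)$, we obtain
$$\exp(4\ell_g)\le K,\qquad \prod_{k=0}^g(1-\beta_k)\ge \frac1K,\qquad \beta_0=\frac1{2D+1}\ge\frac1{3D}. \tag{3.2}$$

The *chain* with inputs $a,b\ge0$ and output $u\ge0$ has variables $s_k,d_k\ge0$ for $k=0,\dots,g-1$. With the abbreviations
$$s_g=a+b,\qquad d_g=a-b,\qquad f_k=d_k-\beta_ks_k,$$
its constraints are
$$\begin{aligned}&s_{k-1}\le s_k-\beta_kd_k,\quad d_{k-1}\ge f_k,\quad d_{k-1}\ge-f_k\qquad(k=1,\dots,g),\\ &u\le s_0-\beta_0d_0.\end{aligned} \tag{3.3}$$
In our programs the $2g$ variables of a chain have zero cost and occur in no other constraint. A chain contributes $5g+1$ complementary pairs.

Multiplying the constraints with index $k$ by $m_k+D$ gives at most nine integer coefficients, each of absolute value at most $2m_k$. The contribution of (3.3) to the size is therefore
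$$O\big(g\log(2D)+2^g/D\big). \tag{3.4}$$
We use the unscaled form (3.3) when discussing multipliers.

**Lemma 1.** *If $0\le u\le(a+b)/K$, the chain has a solution. If $0\le u<(a+b)/K$, it has a positive solution satisfying* (3.3) *strictly. In every solution, $u$, $s_k$ and $\beta_kd_k$ $(k<g)$ are at most $2(a+b)$.*

**Proof.** Take $s_{k-1}=s_k-\beta_kd_k$ and $d_{k-1}=|f_k|$. The identities
$$(s_k-\beta_kd_k)\mp f_k=(1\pm\beta_k)(s_k\mp d_k)$$
show by downward induction that $|d_k|\le s_k$. Thus $s_k-\beta_kd_k\ge(1-\beta_k)s_k$, and (3.2) gives $s_0-\beta_0d_0\ge(a+b)/K$. For strictness, choose each $s_{k-1}$ slightly smaller and each $d_{k-1}$ slightly larger.

In any solution, $u\le s_0\le\dots\le s_{g-1}\le s_g+|d_g|\le2(a+b)$ and $\beta_kd_k\le s_k$. □

Let $r_k,t_k^+,t_k^-$ be the multipliers of the three constraints with index $k$, and let $r_0$ be the multiplier of the last constraint. Put $t_k=t_k^+-t_k^-$, $t_0=0$, and
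$$P_k=r_k+\beta_kt_k,\qquad Q_k=\beta_kr_k+t_k.$$
The reduced costs of $s_{k-1}$ and $d_{k-1}$ are, respectively,
$$r_k-P_{k-1}\quad\text{and}\quad Q_{k-1}-t_k^+-t_k^-. \tag{3.5}$$
We call $\pi_a=P_g-Q_g$ and $\pi_b=P_g+Q_g$ the *prices* of the inputs. The chain contributes $-\pi_a$, $-\pi_b$ and $r_0$ to the reduced costs of $a$, $b$ and $u$. Let $W$ be the sum of its $5g+1$ products.

**Lemma 2.** *At every point of $S_{\rm int}$ the following hold.*

(a) $P_k>0$ *and* $\beta_0\le Q_k/P_k\le\tanh2\ell_k$ *for all $k$.*

(b) $r_0/K\le\pi_a\le\pi_b\le K\pi_a$.

(c) $P_ks_k\ge r_0u$ *for $k<g$, and* $\pi_aa+\pi_bb=r_0u+W$.

**Proof.** Part (a) is clear for $k=0$. Suppose it holds for $k-1$. Positivity of (3.5) gives $|t_k|/r_k\le Q_{k-1}/P_{k-1}$, so $t_k/r_k=\tanh\psi$ with $|\psi|\le2\ell_{k-1}$. Then $P_k>0$ and $Q_k/P_k=\tanh(\ell_k+\psi)$. By (3.1), $\ell_0\le\ell_k+\psi\le2\ell_k$. This proves (a).

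By (a), $1\le\pi_b/\pi_a\le\exp(4\ell_g)\le K$. Moreover, $P_0-Q_0=(1-\beta_0)r_0$ and
$$P_k-Q_k=(1-\beta_k)(r_k-t_k)\ge(1-\beta_k)(P_{k-1}-Q_{k-1}).$$
Together with (3.2), this gives (b).

For (c), put
$$V_k=P_ks_k-Q_kd_k=r_k(s_k-\beta_kd_k)-t_kf_k.$$
Then $V_0-r_0u$ is the product of the last constraint, and
$$\begin{aligned}V_k-V_{k-1}={}&r_k(s_k-\beta_kd_k-s_{k-1})+(r_k-P_{k-1})s_{k-1}\\&+t_k^+(d_{k-1}-f_k)+t_k^-(d_{k-1}+f_k)+(Q_{k-1}-t_k^+-t_k^-)d_{k-1}\end{aligned} \tag{3.6}$$
is a sum of five products. Hence $P_ks_k\ge V_k\ge r_0u$ for $k<g$. Summing (3.6) gives $\pi_aa+\pi_bb=V_g=r_0u+W$. □

**Lemma 3.** *Suppose that a continuous curve in $S_{\rm int}$ begins with $a\le b$ and ends with $a\ge Kb$. Suppose also that, everywhere on the curve,*
$$\text{any three products of the chain have sum at most } r_0u/(9D^2). \tag{3.7}$$
*Then $f_1$ changes sign $2^{g-1}$ times along the curve.*

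**Proof.** Put $\rho_k=d_k/s_k$. Call a point *$k$-low* if $\rho_k\le\beta_0$, and *$k$-high* if $\rho_k\ge\tanh2\ell_k$. For $k\ge1$, the function $f_k$ is negative at $k$-low points and positive at $k$-high points. We establish two facts for $k\ge2$.

First, a point that is $k$-low or $k$-high is $(k-1)$-high. Indeed, $s_{k-1}>0$ implies $\rho_k<1/\beta_k$, and (3.3) gives
$$\rho_{k-1}\ge|\varphi(\rho_k)|,\qquad \varphi(\rho)=\frac{\rho-\beta_k}{1-\beta_k\rho}.$$
The function $\varphi$ increases on $\rho<1/\beta_k$ and satisfies $\varphi(\tanh t)=\tanh(t-\ell_k)$. At either kind of point, therefore,
$$\rho_{k-1}\ge\tanh(\ell_k-\ell_0)\ge\tanh2\ell_{k-1}.$$

Second, a point of the curve with $f_k=0$ is $(k-1)$-low. At such a point, the last three products in (3.6) have sum $Q_{k-1}d_{k-1}$. By (3.7) and (3.2), this sum is at most $\beta_0^2r_0u$. Lemma 2 gives
$$\rho_{k-1}=\frac{Q_{k-1}d_{k-1}}{P_{k-1}s_{k-1}}\cdot\frac{P_{k-1}}{Q_{k-1}}\le\beta_0^2\cdot\frac1{\beta_0}=\beta_0.$$

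Now suppose that $m+1$ successive points are alternately $k$-low and $k$-high. All are $(k-1)$-high. Between each two of them lies a zero of $f_k$, which is $(k-1)$-low. Thus $m$ alternations at index $k$ give $2m$ at index $k-1$.

The first point of the curve is $g$-low, and the last is $g$-high by (3.2). We obtain $2^{g-1}$ alternations at index 1. □

## 4. Proof of Theorem 1

Let $\varepsilon>0$ be a small absolute constant, and take $C$ large in terms of $\varepsilon$. Put
$$D=\lfloor(n/(108\theta))^{0.5}\rfloor,\qquad g=\lfloor\log(\varepsilon DL)\rfloor,\qquad m=n-5g-2.$$
The hypotheses give $D\ge1$, $2\le g\le n/20+\log n$ and $K\le2^L$. In particular,
$$m\ge n/2\ge54\theta D^2. \tag{4.1}$$
For an integer $H\ge2$, consider the program
$$\begin{array}{ll}\text{Minimize}&b\\ \text{subject to}&\text{(3.3) with } a=1\text{ and } u=Hu_1+u_2+\dots+u_m,\end{array} \tag{4.2}$$
with all variables nonnegative. Its LCP has dimension $n$.

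Let $L_0$ be the size when $H=2$. By (3.4), $L_0=O(n+\log^2L+\varepsilon L)$, so our choice of constants ensures
$$L_0\le L/8. \tag{4.3}$$
The coefficient $H$ occurs in two entries of $M$. Raising it by one increases $\bar L$ by at most $2\log(1+1/H)$, which is less than 1 for $H\ge3$. The size is below $L$ at $H=3$ and tends to infinity with $H$. We may therefore choose $H$ to make the size exactly $L$.

The program is strictly feasible and has bounded level sets, by Lemma 1. A feasible linear program with bounded level sets has a strictly feasible dual. Thus $S_{\rm int}\ne\emptyset$.

The following lemma is slightly stronger than we need here, so that it can be used again in Section 5.

**Lemma 4.** *The function $f_1$ changes sign $2^{g-1}$ times along every continuous curve in $N(2\theta)$ that begins with gap at least $2\theta n$ and ends with gap at most $2^{-L}$.*

**Proof.** Let $\mu$ be the smallest product at a point of the curve. The products belonging to $u_1,\dots,u_m$ have sum $r_0u$, so $r_0u\ge m\mu$. Any three products have sum at most $6\theta\mu$. Hence (4.1) implies (3.7).

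The reduced cost of $b$ is $1-\pi_b\le1$, so $b\ge\mu$. At the first point, $\mu\ge1$, and therefore $b\ge a$.

By Lemma 1 the optimal value is zero, so weak duality gives $b\le x^{\mathrm T}y$. At the last point, $b\le2^{-L}\le a/K$. Lemma 3 now applies. □

A descent in $N(\theta)$ satisfies the hypotheses of Lemma 4, and
$$2^{g-1}\ge\varepsilon DL/4=\Omega((n/\theta)^{0.5}L).$$
For each sign change, take the first zero of $f_1$ after the earlier of its two points. This zero lies on an arc on which $f_1$ is not identically zero. Such an arc has at most $p$ zeros if its degree is at most $p$. This proves Theorem 1. □

## 5. The artificial problem

We show that the final part of a descent for LCP′ maps to a curve covered by Lemma 4.

First take $H=2$. Since $S_{\rm int}\ne\emptyset$, the polyhedron
$$\{(x,\lambda):x\ge e,\ \lambda\ge1,\ Mx+\lambda q\ge e\}$$
is nonempty and has a vertex. Apply Cramer's rule, bounding each determinant by the product of the $\ell_1$ norms of its rows. The coordinates of the vertex are then at most $2^{L_0+n+1}\le2^{2L_0}$. Division by $\lambda$ yields $(\hat x,\hat y)\in S_{\rm int}$ with
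$$\hat x\le2^{2L_0}e,\qquad \hat y\ge2^{-2L_0}e,\qquad \hat x^{\mathrm T}\hat y=q^{\mathrm T}\hat x\le2^{3L_0}. \tag{5.1}$$
For the actual value of $H$, divide the coordinate $u_1$ by $H/2$ and multiply its reduced cost by $H/2$. This gives an interior point that still satisfies (5.1).

**Lemma 5.** *If $(x_0,x,y_0,y)$ lies in the neighborhood $N(\theta)$ of* LCP′ *and has gap at most $n^3$, then $x_0\le y_i/2$ for $i=1,\dots,n$.*

**Proof.** Skew-symmetry gives $(x-\hat x)^{\mathrm T}(y-x_0e-\hat y)=0$, and hence
$$\hat y^{\mathrm T}x\le x^{\mathrm T}y+\hat x^{\mathrm T}\hat y+x_0(e^{\mathrm T}\hat x-e^{\mathrm T}x).$$
Thus either $e^{\mathrm T}x\le e^{\mathrm T}\hat x$ or $\hat y^{\mathrm T}x\le n^3+2^{3L_0}$. In both cases (5.1) implies $e^{\mathrm T}x\le2^{6L_0}$.

By (2.2) and (4.3),
$$y_0\ge2^{L-1}/n-2^{6L_0}\ge2\theta\,2^{6L_0}\ge2\theta x_i.$$
Therefore $x_0x_i\le x_0y_0/(2\theta)\le x_iy_i/2$. □

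**Proof of Theorem 2.** Restrict the descent to its part after the last point with gap $n^3$. By Lemma 5, the points $(x,y-x_0e)$ form a continuous curve in the neighborhood $N(2\theta)$ of the original LCP.

Since $x_0y_0\le\theta x^{\mathrm T}y/n\le x^{\mathrm T}y$, this curve begins with gap at least $n^3/4\ge2\theta n$. It ends with gap at most $2^{-L}$. Lemma 4 applies, and $f_1$ has the same values on both curves. □

## 6. Weighted paths

To prove Theorem 3 we use many chains, which oscillate at different values of the gap. While one chain oscillates, the others play the role of $u_1,\dots,u_m$ in (4.2). Any weight placed on one chain thus helps to establish (3.7) for the others.

Again let $\varepsilon$ be small and $C$ large. Put
$$J=\lfloor\varepsilon n/\log L\rfloor,\qquad D=\lfloor(J/(216\theta))^{0.5}\rfloor,\qquad g=\lfloor\log(\varepsilon DL/J)\rfloor,$$
and let $T=K^6$ and $F=2K^2$. The hypotheses give $D\ge1$, $2\le g\le\log L$ and $4\varepsilon L/J\le\log K\le10\varepsilon L/J$. Consequently,
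$$K\ge L^{4L/n}\ge\max\{224,\ \theta nL^{L/n}\},\qquad FT^{2J}\le2^L. \tag{6.1}$$

The program minimizes $B_0$ over nonnegative variables. For $j=1,\dots,J$ it contains a chain with inputs $a_j,b_j$ and the common output $u$, together with
$$a_j\le A_j,\qquad b_j\le B_j,\qquad a_j+b_j\le2Ku,\qquad B_j\le TB_{j-1}. \tag{6.2}$$
Its remaining constraints are
$$TA_1+Hv_1+v_2+\dots+v_m\le1,\qquad TA_j\le A_{j-1}\quad(j=2,\dots,J). \tag{6.3}$$
We call $A_j$ and $B_j$ the *supplies* of the two inputs. Taking $m=n-J(5g+10)-2\ge1$ makes the dimension $n$.

For $H=3$, the size is $O(n+\varepsilon n\log n+\varepsilon L)$ by (3.4), and so is at most $L$. As in Section 4, we increase $H$ until the size equals $L$.

Level sets are bounded by Lemma 1. For a strictly feasible point, first choose $B_0$, the supplies and the $v_i$. Then take $u>0$ small, put $a_j=b_j=3Ku/4$, and apply Lemma 1. Hence $S_{\rm int}\ne\emptyset$.

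Fix $w$ as in Theorem 3, and write $\gamma$ for the gap. By (6.1), every product at a point of $N_w(\theta)$ is at least $\gamma/K$. Define the $j$th *window* by
$$\gamma=\phi T^{-2j},\qquad 1/F\le\phi\le F.$$
The $J$ windows are disjoint subintervals of $[2^{-L},1]$. Let $W_i$ and $r_0^{(i)}$ denote $W$ and $r_0$ for the $i$th chain.

**Lemma 6.** *At a point of $N_w(\theta)$ whose gap lies in the $j$th window, the following hold.*

(a) *If $\phi=F$, then $a_j\le b_j$. If $\phi=1/F$, then $a_j\ge Kb_j$.*

(b) *For every $i\ne j$, one supply of chain $i$ is at least $14K^2u$ and the other is at most $u$.*

**Proof.** Put $U=T^{-j}\max\{1,\phi\}$. The origin is primal feasible, so $B_0\le\gamma$. The constraints and Lemma 1 give
$$A_i\le T^{-i},\qquad B_i\le T^i\gamma,\qquad u\le2(a_j+b_j)\le4U. \tag{6.4}$$

For lower bounds we compare the primal part $z$ of the point with a feasible point $z'$. Set
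$$B_0'=\gamma,\qquad A_i'=T^{-i},\qquad B_i'=T^i\gamma,\qquad v'=0,\qquad u'=U/(2K).$$
Then $\max\{A_j',B_j'\}=U$. Also $A_i'\ge TU/F$ for $i<j$, and $B_i'\ge TU/F$ for $i>j$. In each chain, give the value $U$ to an input with the larger supply and zero to the other. Lemma 1 completes $z'$ to a feasible point.

Let $\bar c$ be the current vector of reduced costs. The current dual objective value is $B_0-\gamma\ge-\gamma$, so $\bar c^{\mathrm T}z'\le B_0'+\gamma=2\gamma$. Since $\bar c_lz_l\ge\gamma/K$ for every variable, we get
$$z\ge z'/(2K). \tag{6.5}$$

If $\phi=F$, then $b_j\ge KT^{-j}\ge a_j$. If $\phi=1/F$, then $a_j\ge T^{-j}/(2K)$ and $b_j\le T^{-j}/(2K^2)$. This proves (a).

For $i\ne j$, (6.5), (6.4) and (6.1) show that one supply is at least
$$TU/(2KF)=K^3U/4\ge K^3u/16\ge14K^2u.$$
The other is at most $U/T$ by (6.4), whereas $u\ge U/(4K^2)$ by (6.5). This proves (b). □

**Lemma 7.** *Under the same hypothesis,*
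$$r_0^{(j)}u\ge\frac16\sum_{i\ne j}W_i.$$

**Proof.** Let $\nu_i$ be the multiplier of $a_i+b_i\le2Ku$. Fix $i\ne j$, and consider the input of chain $i$ that has the large supply. Let $\pi$ be its price and $\xi$ the multiplier of its supply constraint. Its reduced cost is $\xi+\nu_i-\pi$, so $\nu_i\ge\pi-\xi$.

This input is at most $2Ku$. The other input is at most $u$ and has price at most $K\pi$. Lemma 2 therefore gives
$$W_i\le3K\pi u,\qquad r_0^{(i)}\le K\pi.$$
The slack belonging to $\xi$ is at least $14K^2u-2Ku\ge12K^2u$. Hence $12K^2u\xi\le\gamma\le KW_i$. Combining these estimates, we obtain
$$(2K\nu_i-r_0^{(i)})u\ge K\pi u-2K\xi u\ge W_i/3-W_i/6=W_i/6.$$

The reduced cost of $u$ is $\sum_i(r_0^{(i)}-2K\nu_i)$ and is positive. Thus $r_0^{(j)}\ge\sum_{i\ne j}(2K\nu_i-r_0^{(i)})$, and the result follows. □

**Proof of Theorem 3.** Let $\omega_j$ be the total weight of the $5g+1$ pairs of chain $j$, and let $\omega=\sum_j\omega_j$. At least $J/2$ indices satisfy $\omega_j\le2\omega/J$. Fix one of them.

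At a point in the $j$th window, take $\mu$ as in the definition of $N_w(\theta)$. Then
$$W_j\le2\theta\mu\omega/J,\qquad r_0^{(j)}u\ge\tfrac16(1-2/J)\mu\omega\ge\mu\omega/12.$$
Since $J\ge216\theta D^2$, chain $j$ satisfies (3.7).

Consider the descent from its last point with $\phi=F$ to its first later point with $\phi=1/F$. This part stays in the window. By Lemmas 6(a) and 3, it has at least $2^{g-1}$ segments, and so at least $2^{g-1}-1$ interior breakpoints.

Parts belonging to different windows are disjoint. The total number of segments is therefore at least
$$\frac J2(2^{g-1}-1)\ge\frac{J2^g}{8}\ge\frac{\varepsilon DL}{16}=\Omega\big((n/(\theta\log L))^{0.5}L\big).\qquad\square$$

## 7. Conclusions

For $Cn\le L\le2^{n/20}$, the iteration bound of [6] has the best possible order among methods that move along segments, or polynomial arcs of bounded degree, while keeping the complementary products within a constant factor of one another. This holds for linear programs, with $L$ the total size (1.1), and from the initial point prescribed in [6]. In the range of Theorem 3, a choice of fixed weights saves at most a factor of order $(\log L)^{0.5}$. We do not know whether that saving can be realized.

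These are bounds on trajectories, and the examples are easy to solve by other means. They do not cover weights that change by unbounded factors during the run, as is possible in [7], and they give no matching bound on arithmetic operations.

## Appendix A. A matching upper bound

The following elementary estimate shows that the dependence on $\theta$ in Theorem 1 cannot be improved.

**Theorem A.1.** *Let $M$ be positive semi-definite, $S_{\rm int}\ne\emptyset$ and $2\le\theta\le n$. Two centers whose gaps differ by a factor $2^{O(L)}$ can be joined in $N(\theta)$ by $O((n/\theta)^{0.5}L)$ segments.*

**Proof.** A center exists for every positive value of the common product [6, Appendix A]. Take centers $(x,y)$ and $(x',y')$ with products $\mu>\mu'$. On the segment between them, the $i$th product is
$$\big((1-t)\sqrt\mu+t\sqrt{\mu'}\big)^2+t(1-t)\delta_i,\qquad \delta_i=x_iy_i'+x_i'y_i-2\sqrt{\mu\mu'}\ge0. \tag{A.1}$$
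The inequality $(x-x')^{\mathrm T}(y-y')\ge0$ gives $\sum_i\delta_i\le n(\sqrt\mu-\sqrt{\mu'})^2$.

If $\sqrt{\mu/\mu'}\le1+(\theta/n)^{0.5}$, the ratio of any two products is consequently at most $1+\theta/4\le\theta$. A geometric sequence of centers gives the result. □

**Remark.** When $\mu'=\mu/2$, every product in (A.1) is at least $\mu/2$, and their average is at most $\mu$. Thus $O(L)$ segments suffice in the one-sided neighborhood $x_iy_i\ge x^{\mathrm T}y/(2n)$. A lower bound of order $n^{0.5}L$ in that neighborhood must restrict the directions, as case (b) of the Corollary does.
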